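# Exponentially Many Linear Regions on the Data Manifold at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU networks can have exponentially many linear regions, but standard analyses of random networks find only polynomially many. We show that this conclusion fails under an arbitrarily weak form of weight centering, and we determine the exponential growth rate on every analytic data manifold. If the rows of a He-initialized network of width $n$ and depth $L$ are centered, then data of intrinsic dimension $m\ll n$ occupy $(\pi/(\pi-1))^{(1+o(1))mL/2}$ regions. The rate increases with $m$ up to the critical dimension $n/2\pi$ and is constant afterwards, where the count is exponential in the total number of neurons. Width logarithmic in the depth suffices. The proof uses a two-sided formula for the size of a typical region, valid for arbitrary weights after a small perturbation. We also prove an average-case depth separation: on the data manifold, a shallow ReLU network needs exponential width to predict these random networks better than a constant does.

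## 1 Introduction

A basic explanation for the power of deep neural networks is that composition creates complexity. A ReLU network divides its input space into linear regions, and their number can grow exponentially with depth (Montúfar et al., 2014). The same mechanism gives functions that shallow networks cannot approximate efficiently (Telgarsky, 2016). Both results use carefully chosen weights.

Hanin and Rolnick (2019a,b) asked what happens for typical weights. They bounded the density of regions at initialization by a polynomial in the number of neurons, and suggested that the exponential capacity of depth may be out of reach of current methods. Since data usually lie near a low-dimensional manifold, Tiwari and Konidaris (2022) extended the upper bounds on boundary density to manifolds. They left lower bounds open, and proposed looking for methods that put more regions on the manifold with the same number of parameters.

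We address these questions with three results.

1. For arbitrary weights, including trained ones, the mass of the region around a typical data point is the reciprocal of an explicit determinant. This holds after a small perturbation, up to a polynomial factor per intrinsic dimension.
2. For a family of Gaussian initializations that interpolates between He initialization and its row-centered version, we compute the growth rate of the number of regions as a function of intrinsic dimension. He initialization is the only member whose rate is zero. The centered member has the same activation regions as a He network with layer normalization after each ReLU.
3. For every other member of the family, a shallow network needs width exponential in the depth of the random network to approximate it on the data.

Thus exponential expressivity is typical under a simple initialization that adds no parameters. At leading order, dimension is the only feature of the data geometry that affects it.

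## 2 Preliminaries and Background

We first describe the data, and then the networks and what is known about their regions. Appendix C discusses further related work.

### 2.1 The Data Manifold

The data follow a probability measure $\mu$ on a compact $m$-dimensional submanifold $M$ of the closed unit ball of $\mathbb R^d$. The tangent space at $x$ is $T_xM$, and $\nabla_M f(x)$ is the orthogonal projection of $\nabla f(x)$ onto it.

A single parameter $\Lambda\ge2$ controls the density of $\mu$, the curvature of $M$, and how often $M$ meets an affine subspace. The precise assumptions are in Appendix A. They hold for some $\Lambda$ whenever $M$ is real analytic without boundary and $\mu$ has a density bounded above and away from zero. For the uniform measure on the sphere $S^m$ one can take $\Lambda=7\sqrt m$.

### 2.2 Regions of Deep ReLU Networks

Let $\sigma(t)=\max(t,0)$. A network with $L$ hidden layers computes
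$$z_1(x)=W_1x+b_1,\qquad z_{l+1}(x)=W_{l+1}\sigma(z_l(x))+b_{l+1},\qquad F=z_{L+1}\in\mathbb R .$$
We write $N$ for the number of hidden neurons and $z(x)$ for the pre-activation of one of them, bias included.

The *activation region* $R(x)$ consists of the inputs at which the same neurons are positive as at $x$. It is convex, and every pre-activation is affine on it. A *linear region* is a connected component of the set where $F$ is locally affine.

**Definition 2.1.** The *effective number of regions* $\mathcal R$ is the least number of activation regions whose union has $\mu$-measure at least $1/2$.

A lower bound on $\mathcal R$ is also a lower bound on the total number of regions that meet $M$.

For random networks with bounded gradient moments and bounded bias densities, Hanin and Rolnick (2019b) bound the expected number of activation regions per unit volume by $(CN)^d/d!$. Under similar hypotheses, Tiwari and Konidaris (2022) bound the expected density on $M$ of boundaries of codimension $k$ by $\binom Nk C^k$. The hypotheses enter through the constant $C$.

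We study the following initialization. As in He et al. (2015), the later layers have zero biases.

**Definition 2.2.** Let $\alpha\in[0,1]$ and $A=(I-\frac\alpha n\mathbf 1\mathbf 1^T)^{1/2}$. The *$\alpha$-centered network* has $L$ hidden layers of width $n$, so that $N=nL$, and parameters
$$(W_1,b_1)=G_1,\qquad W_l=\sqrt{2/n}\,G_lA,\quad b_l=0\qquad(2\le l\le L+1).$$
The matrices $G_l$ have independent standard Gaussian entries.

At $\alpha=0$ the later layers are He-initialized. In general, two weights entering the same neuron have correlation $-\alpha/(n-\alpha)$. At $\alpha=1$, each row of a He matrix has its mean subtracted.

Layer normalization (Ba et al., 2016) sends $v$ to $\sqrt n\,Av/|Av|$ with $\alpha=1$. Since $\sigma$ is positively homogeneous, inserting it after every ReLU of the $\alpha=0$ network gives exactly the activation regions and output signs of the $\alpha=1$ network.

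## 3 Counting Linear Regions on the Data Manifold

The size of a region is governed by how quickly the pre-activations change relative to their own values.

**Definition 3.1.** At a point $x\in M$ where no hidden pre-activation vanishes, the *relative Jacobian* is
$$\mathcal J(x)=\det\Big(I+\sum_{\text{neurons }z}\frac{\nabla_Mz(x)\,\nabla_Mz(x)^T}{z(x)^2}\Big)^{1/2},$$
where the determinant is taken on $T_xM$.

In the next two theorems, $C$ is an absolute constant and $0<\delta\le1/4$.

**Theorem 3.2.** *Take any ReLU network with at least $m$ neurons in its first layer and with parameters of absolute value at most $B\ge1$. Add independent Gaussian noise of standard deviation $\tau\in(0,1]$ to the first-layer weights and to the hidden biases. With probability at least $1-\delta$ over the noise and $x\sim\mu$,*
$$\Big|\log\frac1{\mu(R(x))}-\log\mathcal J(x)\Big|\le Cm\log\frac{Nd\Lambda B}{\tau\delta}.$$

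The theorem applies at any stage of training, and $\mathcal J(x)$ can be computed from $m$ directional derivatives of the hidden layers. The direction that gives a lower bound on the number of regions needs no noise (Proposition E.1).

For the $\alpha$-centered network we can evaluate $\mathcal J$. Write $\log_+t=\log\max(t,1)$ and set
$$\chi=\frac{\pi}{\pi-\alpha},\qquad h_\alpha(t)=\frac12\int_0^t\log_+\big(\chi(1-2s)\big)\,ds .$$

**Theorem 3.3.** *Let $F$ be the $\alpha$-centered network, with $n\ge m$ and $n\ge C\log(L/\delta)$. With probability at least $1-\delta$,*
$$\Big|\log\mathcal R-N\,h_\alpha\Big(\frac mn\Big)\Big|\le Cm\Big(L\sqrt{\frac{\log(L/\delta)}n}+\log\frac{Nd\Lambda}\delta\Big).$$
*On the same event, this estimate holds with $1/\mu(R(x))$ in place of $\mathcal R$ for all $x$ outside a set of measure $\delta$. Both statements also hold for linear regions.*

Fix $\alpha>0$ and $\delta$. The error is negligible when $n\gg\log L$ and $L\gg\log(nd\Lambda)$, and in that regime
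$$\log\mathcal R=(1+o(1))\begin{cases}\frac12\,mL\log\chi, & m=o(n),\\[3pt] \frac14\big(\log\chi-\frac\alpha\pi\big)N, & m\ge\frac{\alpha n}{2\pi}.\end{cases}$$
Both coefficients are positive. No network has more than $2^N$ activation regions, so in the second case a random network attains the maximum up to a constant factor in the exponent. In contrast, for $\alpha=0$ and $n\ge L^2$ the theorem gives $\mathcal R\le(Nd\Lambda/\delta)^{Cm}$.

A function with many regions might still be close to a simple function. The last theorem rules this out. We set $\operatorname{sign}0=1$.

**Theorem 3.4.** *Fix $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. There is $C=C(\alpha,\varepsilon)$ with the following property. Let $F$ be the $\alpha$-centered network with $n\ge C\log L$ and $L\ge C\log\Lambda$. Put $p=\mu(F\ge0)$ and $\zeta=e^{-\min(n,L)/C}$. With probability at least $1-\zeta$, every ReLU network $F'$ with arbitrary weights and $\ell$ hidden layers of width at most $w$, where*
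$$(2\Lambda w)^\ell\le\chi^{(1-\varepsilon)L/2},$$
*satisfies*
$$\mu(\operatorname{sign}F'\ne\operatorname{sign}F)\ge\min(p,1-p)-\zeta .$$
*If $n,L\to\infty$ with $\log L=o(n)$ and $\log\Lambda=o(L)$, then $p$ converges in law to a random variable with values in $(0,1)$. For $\alpha=1$ the limit is $1/2$.*

The best constant classifier has error $\min(p,1-p)$. To improve on it appreciably, a network of bounded depth needs width $e^{\Omega(L)}$, and a network of width polynomial in $L$ needs depth $\Omega(L/\log L)$. This holds even if $F'$ is chosen with knowledge of $F$.

The logarithmic width condition is necessary up to its constant. Each layer is entirely inactive at a given input with probability at least $2^{-n}$, so $F$ vanishes on most of the data when $L\gg2^n$.

### 3.1 Intuition for the Results

A ReLU retains half of the squared length of a signal, and also half of the squared length of a small perturbation. Under He initialization their ratio does not grow.

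Centering breaks this balance. The output of a ReLU is nonnegative, and a fraction $1/\pi$ of its squared length lies along $\mathbf 1$. A typical perturbation has almost no component in that direction. The matrix $A$ therefore multiplies the squared length of the signal by $1-\alpha/\pi=1/\chi$ and leaves the perturbation essentially unchanged.

Several perturbations have to share the roughly $n/2$ active neurons. Once $i$ directions are in use, the next has only $n/2-i$ dimensions available, and its relative squared length grows by $\chi(1-2i/n)$ per layer. Only expanding directions make a region thinner. There are about $\alpha n/2\pi$ of them, and the manifold can use at most $m$. Summing their logarithmic growth rates gives $h_\alpha$.

## 4 Examples

The following are consequences of the theorems for $\alpha=1$. We report no simulations.

### 4.1 The Circle

Let $\mu$ be uniform on the unit circle, and take $n=\lceil\log^2L\rceil$. Then $\mathcal R=(1.211\ldots+o(1))^L$ with probability tending to one. Moreover, every network with $\ell$ hidden layers and width at most $\frac14(1.21)^{L/\ell}$ disagrees with $\operatorname{sign}F$ on at least a fraction $\frac12-o(1)$ of the circle.

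### 4.2 Varying the Intrinsic Dimension

Let $\mu$ be uniform on $S^m\subset\mathbb R^{m+1}$, with $L=n\to\infty$ and $m/n\to t\in(0,1)$. Then $N^{-1}\log\mathcal R\to h_1(t)$ in probability.

| $t$ | $0.01$ | $0.05$ | $0.10$ | $\ge 1/2\pi\approx0.159$ |
|---|---|---|---|---|
| $h_1(t)$ | $0.0019$ | $0.0083$ | $0.0138$ | $0.0162$ |

## 5 Discussion and Conclusions

Within the family studied here, polynomial region counts are a boundary case. Any fixed positive amount of centering gives exponential growth, at a rate determined by the intrinsic dimension and the width. Curvature and ambient dimension enter our estimate only through a logarithm.

Theorem 3.2 also makes precise the goal of concentrating regions on the data. Beyond polynomial factors, making the regions around typical data points smaller is equivalent to increasing $\log\mathcal J$ there.

Three limitations remain. Our error terms do not resolve polynomial factors, so we do not obtain a lower bound of order $N^m$ at $\alpha=0$. Our upper bound ignores regions that together carry little data. Finally, we do not decide whether gradient descent from He initialization can reach the exponential regime.

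## References

- N. Agarwal, P. Awasthi, S. Kale (2021). A deep conditioning treatment of neural networks. arXiv:2002.01523.
- J. Ba, J. Kiros, G. Hinton (2016). Layer normalization. arXiv:1607.06450.
- V. Chatziafratis, I. Panageas, C. Sanford, S. Stavroulakis (2022). On scrambling phenomena for randomly initialized recurrent networks. arXiv:2210.05212.
- I. Dikin (1967). Iterative solution of problems of linear and quadratic programming. *Soviet Math. Dokl.* 8.
- L. van den Dries, C. Miller (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- B. Hanin, D. Rolnick (2019a). Complexity of linear regions in deep networks. *ICML*.
- B. Hanin, D. Rolnick (2019b). Deep ReLU networks have surprisingly few activation patterns. *NeurIPS*.
- K. He, X. Zhang, S. Ren, J. Sun (2015). Delving deep into rectifiers. *ICCV*.
- A. Jacot, F. Gabriel, F. Ged, C. Hongler (2019). Order and chaos: NTK views on DNN normalization, checkerboard and boundary artifacts. arXiv:1907.05715.
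- M. Milkert, D. Hyde, F. Laine (2025). Compelling ReLU networks to exhibit exponentially many linear regions at initialization and during training. *ICML*.
- G. Montúfar, R. Pascanu, K. Cho, Y. Bengio (2014). On the number of linear regions of deep neural networks. *NeurIPS*.
- C. Newman (1986). The distribution of Lyapunov exponents: exact results for random matrices. *Commun. Math. Phys.* 103.
- R. Özkan, C. Hirsch (2026). Affine geometry of Gaussian ReLU networks via conditional Kac–Rice formulas. arXiv:2609.32695.
- Ya. Pesin (1977). Characteristic Lyapunov exponents and smooth ergodic theory. *Russian Math. Surveys* 32.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli (2016). Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*.
- M. Raghu, B. Poole, J. Kleinberg, S. Ganguli, J. Sohl-Dickstein (2017). On the expressive power of deep neural networks. *ICML*.
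- D. Singh, G. J. Sreejith (2021). Initializing ReLU networks in an expressive subspace of weights. arXiv:2103.12499.
- M. Telgarsky (2016). Benefits of depth in neural networks. *COLT*.
- S. Tiwari, G. Konidaris (2022). Effects of data geometry in early deep learning. *NeurIPS*. arXiv:2301.00008.

## A Assumptions

Theorems 3.2 and 3.3 use A1–A3. Theorem 3.4 uses only A4.

**A1 (density).** The density of $\mu$ with respect to volume on $M$ lies in $[\Lambda^{-m},\Lambda^m]$.

**A2 (curvature).** For each $x\in M$ there is a $C^1$ map $\psi:\{u\in T_xM:|u|\le1/\Lambda\}\to\mathbb R^d$ with $\psi(0)=0$, $\|D\psi(u)\|\le\Lambda|u|$ and $x+u+\psi(u)\in M$.

**A3 (degree).** For each affine map $\mathbb R^d\to\mathbb R^m$, almost every point of $\mathbb R^m$ has at most $\Lambda^m$ preimages in $M$.

**A4 (curves).** The measure $\mu$ is the law of $\gamma(s)$, where $\gamma:[0,1]\to M$ is a random curve and $s$ is an independent uniform variable. Each curve spends time at most $\Lambda r$ in any ball of radius $r$. For each affine function $a$, removing at most $\Lambda$ points from $(0,1)$ leaves intervals on each of which $a\circ\gamma$ is always positive, always negative or always zero.

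For compact analytic $M$ without boundary, A1 follows from the density bounds and A2 from compactness. The sets in a globally subanalytic family have a uniformly bounded number of components (van den Dries and Miller, 1996). Together with Sard's theorem, this gives A3.

For A4, cover $M$ by finitely many analytic charts defined on closed cubes. Share the mass at each point equally among the charts containing it, disintegrate along the first coordinate, and parametrize each curve by its distribution function. The same finiteness theorem bounds the number of cuts. On a sphere, great circles give A4 with $\Lambda=2$.

## B Additional Background

For a matrix $X$ with $k$ columns, put $\operatorname{vol}(X)=\det(X^TX)^{1/2}$, with value $1$ if $k=0$. Products over $i<k$ start at $i=0$.

**(B1) Cauchy–Binet.** The number $\operatorname{vol}(X)^2$ is the sum of the squared $k\times k$ minors of $X$. The number $\det(I+X^TX)$ is the sum of the squared volumes of all subsets of columns, and also of all subsets of rows. Appending a column of norm at most one, or multiplying on the left by a contraction, does not increase volume.

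**(B2) Gaussian volumes.** Let $G$ be a standard Gaussian matrix. Let $Q$ be a fixed contraction of rank at most $r$ that is isometric on a subspace of dimension $r'$. For fixed $X$,
$$\mathbb E\operatorname{vol}(QGX)^2\le\operatorname{vol}(X)^2\prod_{i<k}(r-i)_+ .$$
If $r'\ge k+2$ and $\operatorname{vol}(X)>0$, then also
$$\mathbb E\operatorname{vol}(QGX)^{-2}\le\operatorname{vol}(X)^{-2}\prod_{i<k}(r'-2-i)^{-1}.$$
Indeed, if $Q$ is an orthogonal projection of rank $r\ge k$, Gram–Schmidt shows that $\operatorname{vol}(QGX)^2/\operatorname{vol}(X)^2$ is a product of independent chi-squared variables with $r,\dots,r-k+1$ degrees of freedom. In general, $Q^TQ$ lies between orthogonal projections of rank $r'$ and of rank at most $r$.

**(B3) Area formula.** For a $C^1$ map $\phi$ from an open subset of $M$ to $\mathbb R^m$ and a measurable subset $S$ of its domain,
$$\int_S|\det D\phi|\,d\mathrm{vol}_m=\int_{\mathbb R^m}\#(S\cap\phi^{-1}(y))\,dy .$$

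**(B4) Bernstein's inequality.** Suppose $|\phi(v)|\le a(1+|v|^2)$ on $\mathbb R^2$ and $0<\eta\le1$. The average of $\phi$ over $n$ independent standard Gaussian vectors differs from its mean by more than $a\eta$ with probability at most $2e^{-c\eta^2n}$.

## C Related Work

**Region counts.** Özkan and Hirsch (2026) obtain asymptotics for kinks and boundary measure with independent Gaussian weights at fixed depth. Exponential counts are known for structured initializations built from triangle waves (Milkert et al., 2025). They are also known for iterates of a single random scalar map, with constant probability at the He scale (Chatziafratis et al., 2022). To our knowledge, Theorem 3.3 is the first determination of a positive growth rate for networks with independent Gaussian layers, and of its dependence on intrinsic dimension.

**Chaos.** Poole et al. (2016) related chaos to expressivity at infinite width, and Raghu et al. (2017) studied the growth of trajectory length. The mean-field chaotic phase of our model is known. Singh and Sreejith (2021) found it for anti-correlated weights, and Jacot et al. (2019) for layer normalization after the nonlinearity. Agarwal et al. (2021) used the resulting decorrelation to prove statistical query lower bounds for learning. Theorem 3.4 concerns representation, so it also applies to a competitor that knows the weights.

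**Methods.** The quadratic form in Definition 3.1 is a regularized version of the one defining Dikin's (1967) ellipsoid. Computing Gaussian Lyapunov exponents through volumes is due to Newman (1986). A sum of positive exponents is familiar from Pesin's (1977) entropy formula, which we do not use. The count of a competitor's oscillations in Appendix G follows Telgarsky (2016).

## D Proof Sketch

For Theorem 3.2, the area formula bounds the integral of $\mathcal J$ over any one region. Conversely, each region contains an ellipsoid, and noise in the first layer makes $M$ cross that ellipsoid transversally.

For Theorem 3.3, we condition on the forward pass and remove the radial direction. What remains is a product of independent Gaussian matrices, which we control by one positive and one negative moment.

For Theorem 3.4, we show that the correlation of two labels forgets the positions of the inputs. The average label on a very short arc is then close to the average label on all of $M$.

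## E Proof of Theorem 3.2

Where no pre-activation vanishes, define
$$\Gamma(x)=\big(x,(\log|z(x)|)_z\big)\in\mathbb R^{d+N}.$$
Then $\mathcal J(x)=\operatorname{vol}(D\Gamma(x)|_{T_xM})$. For $b\ge1$, let $M_b$ be the set of $x\in M$ with $|\log|z(x)||\le b$ for every hidden neuron.

**Proposition E.1.** *For every network and every activation region $R$,*
$$\int_{R\cap M_b}\mathcal J\,d\mu\le\Upsilon:=\big(2b\Lambda^2(N+d)\big)^m .$$
*Consequently, at least $\Upsilon^{-1}\int_{M_b}\mathcal J\,d\mu$ regions meet $M$, and*
$$\mu\{x\in M_b:\mu(R(x))\mathcal J(x)>\Upsilon/\delta\}\le\delta .$$

*Proof.* By (B1), $\mathcal J\le\sum_I|\det D(\Gamma_I|_M)|$, where $I$ ranges over the sets of $m$ coordinates of $\Gamma$. On the part of $R$ where no pre-activation vanishes, each one is affine and has a fixed sign. There $\Gamma_I$ is an affine map followed by a diffeomorphism.

By A3, almost every value of $\Gamma_I$ has at most $\Lambda^m$ preimages in $R\cap M_b$. Its values on this set lie in $[-b,b]^m$. By (B3) and A1, each $I$ contributes at most $\Lambda^{2m}(2b)^m$. There are at most $(N+d)^m$ sets $I$, which proves the first claim.

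The second claim follows by summing over $R$. The third follows from Markov's inequality and
$$\int_{M_b}\mu(R(x))\mathcal J(x)\,d\mu=\sum_R\mu(R)\int_{R\cap M_b}\mathcal J\,d\mu\le\Upsilon.\qquad\square$$

**Proposition E.2.** *Suppose the first layer has at least $m$ neurons. Suppose its weights and biases are independent Gaussians of variance $\tau^2$ with arbitrary means, independent of the other layers. Fix $x\in M$. With probability at least $1-\delta$, either some pre-activation vanishes at $x$, or*
$$\mu(R(x))\mathcal J(x)\ge(4\sqrt m\,\Lambda^2K^2)^{-m},\qquad K=\Big(1+\frac{2m^{3/2}\|W_1\|}{\tau\delta}\Big)^2.$$

*Proof.* Condition on $z_1(x)$ and on the later layers, and suppose no pre-activation vanishes. Write $T=T_xM$ and $\Gamma'=D\Gamma(x)$. Then $\Gamma'v=(v,EW_1v)$, where the matrix $E$ is determined by the conditioning. Let $s\ge1$ be the smallest singular value of $\Gamma'|_T$.

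*Step 1: transversality.* We construct a linear projection $\Pi:\mathbb R^d\to T$ with
$$\|\Pi\|\le K,\qquad\|\Gamma'(I-\Pi)\|\le Ks.\tag{1}$$
Let the rows of $U$ be the top $m$ right singular vectors of $E$, and let $s_m$ be its $m$-th singular value. Then $|Ew|\ge s_m|Uw|$ for all $w$, and $|Ew|\le s_m|w|$ when $Uw=0$.

Conditionally, the rows of $W_1$ are independent Gaussians with common covariance
$$\tau^2\Big(I-\frac{xx^T}{1+|x|^2}\Big)\succeq\frac{\tau^2}2I.$$
The same is true of the rows of $UW_1$. Hence each row of the square matrix $H=UW_1|_T$ lies within distance $t$ of the span of the other rows with probability at most $2t/\tau$. The norms of the columns of $H^{-1}$ are the reciprocals of these distances. Taking $t=\tau\delta/(2m)$ gives $\|H^{-1}\|\le2m^{3/2}/(\tau\delta)$ with probability at least $1-\delta$.

On that event, set $\Pi=H^{-1}UW_1$ and $K_0=\|H^{-1}\|\|W_1\|$. Then $\Pi$ is the identity on $T$, $\|\Pi\|\le K_0$, and $UW_1(I-\Pi)=0$. Also $s\ge s_m/\|H^{-1}\|$. Therefore
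$$\|\Gamma'(I-\Pi)\|\le(1+s_m\|W_1\|)(1+K_0)\le(1+K_0)^2s,$$
which proves (1).

*Step 2: a large piece of $M$ inside the region.* If $|\Gamma'(y-x)|<1$, then $|\nabla z(x)\cdot(y-x)|<|z(x)|$ for every neuron. Induction over the layers then gives $y\in R(x)$.

Let $r=1/(4\Lambda K)$ and $\mathcal E=\{w\in T:|\Gamma'w|\le r\}$. Fix $w\in\mathcal E$, so that $|w|\le r/s$. By A2, $\psi$ is $1/(2K)$-Lipschitz on the ball $|u|\le2|w|$ in $T$. Thus $u\mapsto w-\Pi\psi(u)$ is a contraction of this ball into itself. Its fixed point $u$ gives a point $y=x+u+\psi(u)\in M$ with
$$y-x=w+(I-\Pi)\psi(u),\qquad|\psi(u)|\le|w|/K .$$
By (1), $|\Gamma'(y-x)|\le r+s|w|\le2r<1$. Hence $y\in R(x)$ and $\Pi(y-x)=w$.

So the $K$-Lipschitz map $y\mapsto\Pi(y-x)$ sends $R(x)\cap M$ onto a set containing $\mathcal E$. The volume of $\mathcal E$ is at least $(r/\sqrt m)^m/\mathcal J(x)$. Assumption A1 completes the proof. $\square$

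To prove Theorem 3.2, put $\theta=Nd\Lambda B/(\tau\delta)$. There are at most $N(d+1)$ noise variables. Except with probability $\delta$, all have absolute value at most $N(d+1)/\delta$. In that case $\|W_1\|\le\theta^C$ and every $|z(x)|\le\theta^{CN}$.

The noise in the biases gives $\min_z|z(x)|\ge\tau\delta/N$, except with probability $\delta$. Outside these two events, $x\in M_b$ with $b=\theta^{C'}$ for an absolute constant $C'$. Now apply Propositions E.1 and E.2 and replace $\delta$ by $\delta/4$. $\square$

## F Proof of Theorem 3.3

Fix $x\in M$ and let $T=T_xM$. Set $\eta=C_1\sqrt{\log(L/\delta)/n}$ for a large absolute constant $C_1$. The width assumption lets us take $4/n\le\eta\le1/100$. In this section, $B$ denotes a quantity of the form $(Nd\Lambda/\delta)^C$, and $C$ may change from line to line. Put
$$S=\sum_{i<m}\log_+\big(\chi(1-2i/n)\big).$$
The integrand defining $h_\alpha$ is Lipschitz, uniformly in $\alpha$, so
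$$|LS/2-Nh_\alpha(m/n)|\le CmL/n.\tag{2}$$

### F.1 The Forward Pass

Define
$$u_0=\frac{(x,1)}{|(x,1)|},\qquad g_l=G_lu_{l-1},\qquad r_l=|A\sigma(g_l)|,\qquad u_l=\frac{A\sigma(g_l)}{r_l}.$$
If $r_l=0$, take $u_l$ to be a fixed unit vector. The $g_l$ are independent standard Gaussian vectors. Moreover $z_l(x)=c_lg_l$, where $c_1=|(x,1)|$ and $c_{l+1}=\sqrt{2/n}\,r_lc_l$.

Let $D_l$ be the diagonal matrix indicating the positive entries of $g_l$, and let $n_l$ be their number. With bars denoting averages over coordinates,
$$\langle Av,Aw\rangle/n=\overline{vw}-\alpha\,\bar v\,\bar w.\tag{3}$$
Thus $r_l^2/n$ concentrates at $\frac12-\frac{\alpha}{2\pi}=\frac1{2\chi}$. By (B4) and union bounds, with probability at least $1-3\delta$ we have, for all $l\le L$ and all $i$,
$$|n_l/n-\tfrac12|\le\eta,\qquad|2\chi r_l^2/n-1|\le\eta,\qquad\delta/N\le|g_{l,i}|\le N/\delta.\tag{4}$$
On this event, $x\in M_b$ with $b=L+\log(N/\delta)$. Except with probability $\delta$, we also have $\|G_l\|\le B$ for every $l$.

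### F.2 Removing the Radial Direction

Work on the event (4). Let $J_l=c_l^{-1}Dz_l(x)|_T$, let $P_l$ be the orthogonal projection onto $g_l^\perp$, and put
$$V_l=P_lJ_l,\qquad\widetilde{\mathcal J}=\det\Big(I+\sum_{l\le L}V_l^TV_l\Big)^{1/2}.$$

**Proposition F.1.** *If (4) holds and all $\|G_l\|\le B$, then $|\log\mathcal J(x)-\log\widetilde{\mathcal J}|\le Cm\log B$.*

*Proof.* The matrix $G_{l+1}AD_l/r_l$ sends $J_l$ to $J_{l+1}$ and $g_l$ to $g_{l+1}$. For $v\in T$, write $J_lv=\rho_lg_l+V_lv$. Then $|\rho_1|\le B|v|$ and $|\rho_{l+1}-\rho_l|\le B|V_lv|$. Summing these increments gives
$$|V_lv|\le|J_lv|\le B\Big(|v|+\sum_j|V_jv|\Big).$$
The quadratic form defining $\mathcal J$ is $|v|^2+\sum_{l,i}(J_lv)_i^2/g_{l,i}^2$. By (4), it is within a factor $B$ of $|v|^2+\sum_l|V_lv|^2$. Take determinants. $\square$

Now condition on $g_1,\dots,g_L$. Gaussian conditioning gives
$$G_l=g_lu_{l-1}^T+\widetilde G_l(I-u_{l-1}u_{l-1}^T),$$
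where the $\widetilde G_l$ are independent standard Gaussian matrices. Define
$$Q_0v=c_1^{-1}(I-u_0u_0^T)(v,0)\quad(v\in T),\qquad Q_l=(I-u_lu_l^T)AD_l .$$
Since $Q_lg_l=0$, we have $Q_lP_l=Q_l$. It follows that
$$V_1=P_1\widetilde G_1Q_0,\qquad V_{l+1}=r_l^{-1}P_{l+1}\widetilde G_{l+1}Q_lV_l.\tag{5}$$

The singular values of $Q_0$ lie in $[1/2,1]$. For $l\ge1$, the matrix $Q_l$ is a contraction of rank at most $n_l$. It fixes every vector that is supported on the active neurons and orthogonal to both $\mathbf 1$ and $u_l$. These vectors form a subspace of dimension at least $n_l-2$.

### F.3 Two Moment Bounds

**Proposition F.2.** *Conditionally on any forward pass satisfying (4),*
$$\mathbb E\,\widetilde{\mathcal J}^{\,2}\le\big(m(N+1)\big)^me^{LS+C\eta mL},\qquad\mathbb E\,\widetilde{\mathcal J}^{-2}\le e^{-LS+C\eta mL}.$$

*Proof of the first bound.* Stack the matrices $V_l$. By (B1), $\widetilde{\mathcal J}^2$ is the sum of the squared volumes of the sets $I$ of at most $m$ rows. There are at most $(N+1)^m$ such sets.

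Fix $I$, with rows indexed by pairs $(l,i)$. Let $X_L$ have columns $P_Le_i$ for $(L,i)\in I$. For $l<L$, obtain $X_l$ by appending the columns $P_le_i$ with $(l,i)\in I$ to the matrix
$$r_l^{-1}Q_l^T\widetilde G_{l+1}^TX_{l+1}.$$
By (5), the columns of $Q_0^T\widetilde G_1^TX_1$ are exactly the rows in $I$.

Appending the columns does not increase volume. The matrix $X_{l+1}$ has at most $m$ columns and is independent of $\widetilde G_{l+1}$. By (B2) and (4), the step from $X_{l+1}$ to $X_l$ therefore multiplies the expected squared volume by at most
$$\prod_{i<m}\max\Big(1,\frac{n_l-i}{r_l^2}\Big)\le e^{S+C\eta m}.$$
The final multiplication by $Q_0^T\widetilde G_1^T$ costs at most $m^m$, since $Q_0$ has rank $m$. Summing over $I$ proves the bound.

*Proof of the second bound.* Let $k=\min(m,\lceil\alpha n/2\pi\rceil)$, so that $S=\sum_{i<k}\log(\chi(1-2i/n))$. If $k=0$, the bound follows from $\widetilde{\mathcal J}\ge1$.

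Otherwise fix a $k$-dimensional subspace $T'\subset T$, and put $Z_l=Q_lV_l|_{T'}$. By (B1), $\widetilde{\mathcal J}\ge\operatorname{vol}(Z_L)$. By (5),
$$Z_1=Q_1\widetilde G_1Q_0|_{T'},\qquad Z_{l+1}=r_l^{-1}Q_{l+1}\widetilde G_{l+1}Z_l .$$
Apply (B2) at each layer with $r'=n_l-2$. Since $\operatorname{vol}(Q_0|_{T'})^{-2}\le4^k\le r_L^{2k}$, we get
$$\mathbb E\operatorname{vol}(Z_L)^{-2}\le\prod_{l=1}^L\prod_{i<k}\frac{r_l^2}{n_l-4-i}.$$
For $i<k$ we have $1-2i/n\ge1-1/\pi$. Hence (4) gives
$$(n_l-4-i)/r_l^2\ge\chi(1-2i/n)e^{-C\eta},$$
and the bound follows. $\square$

### F.4 Completing the Proof

Apply Markov's inequality to both bounds in Proposition F.2, and use Proposition F.1 and (2). Except with probability $C\delta$,
$$|\log\mathcal J(x)-Nh_\alpha(m/n)|\le\Delta:=Cm\big(\eta L+\log(Nd\Lambda/\delta)\big).$$
Now let $x\sim\mu$. Propositions E.1 and E.2, the latter with $\tau=1$, give the same estimate for $\log(1/\mu(R(x)))$, with a larger constant. The failure probability over $x$ and the network is at most $C\delta$.

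Replace $\delta$ by $\delta^2/C$, which changes only the absolute constants. By Markov's inequality, with probability at least $1-\delta$ over the network, the estimate holds on a set $M'$ of measure at least $1-\delta\ge3/4$. We may also require that (4) holds at every point of $M'$.

Every region meeting $M'$ has mass between $e^{-Nh_\alpha(m/n)-\Delta}$ and $e^{-Nh_\alpha(m/n)+\Delta}$. These regions cover more than half of the data. Any family covering half of the data covers a part of $M'$ of measure at least $1/4$. Thus
$$\tfrac14e^{Nh_\alpha(m/n)-\Delta}\le\mathcal R\le e^{Nh_\alpha(m/n)+\Delta}.$$

It remains to treat linear regions. At a fixed input, almost surely no pre-activation vanishes up to and including the first entirely inactive layer, if there is one. So almost surely the activation pattern is locally constant at $\mu$-almost every point.

For a fixed pattern, $\partial F/\partial x_1$ is a constant multiple of
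$$G_{L+1}AD_LG_L\cdots G_2AD_1G_1e_1 .$$
Regard this as a polynomial in the entries of the $G_l$. The monomial following the path of neurons $i_1,\dots,i_L$ has coefficient $\prod_l(AD_l)_{i_li_l}$. The diagonal of $A$ is positive, so this coefficient is nonzero exactly when the whole path is active.

A pattern with an active neuron in every layer is therefore distinguished from all other patterns by its polynomial. Almost surely it is also distinguished by the value of that polynomial. The gradient is constant on a linear region, and the interior of an activation region is connected. Hence, for $x\in M'$, the linear region containing $x$ equals $R(x)$ up to a $\mu$-null set. Both estimates carry over. $\square$

## G Proof of Theorem 3.4

Constants in this section may depend on $\alpha$ and $\varepsilon$. Write $Y=\operatorname{sign}F$.

**Proposition G.1.** *Suppose $L\ge C$ and $n\ge C\log L$. There is a number $\kappa\in[-1,1]$ such that*
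$$|\mathbb E\,Y(x)Y(y)-\kappa|\le e^{-c\min(n,L)}$$
*for all $x,y$ in the unit ball with $|x-y|\ge\chi^{-(1-\varepsilon)L/2}$.*

*Proof.* Let $t_l=\langle u_l(x),u_l(y)\rangle$, with $u_l$ as in Appendix F. The probability that some $r_l$ vanishes at $x$ or $y$ is at most $2L2^{-n}$. Outside that event, $t_l$ agrees with the Markov chain whose step is
$$f_n(t)=\frac{\langle A\sigma(g),A\sigma(g')\rangle}{|A\sigma(g)|\,|A\sigma(g')|},\qquad g'=tg+\sqrt{1-t^2}\,\xi .$$
Here $g,\xi$ are fresh independent standard Gaussian vectors, and $f_n(t)=0$ if the denominator vanishes. The output layer is Gaussian, so
$$\mathbb E\,Y(x)Y(y)=\tfrac2\pi\mathbb E\arcsin t_L+O(L2^{-n}).\tag{6}$$

By (3), $f_n(t)=\Theta(a_n(t))$, where $a_n(t)$ lists the coordinate averages of
$$\sigma(g),\quad\sigma(g'),\quad\sigma(g)^2,\quad\sigma(g')^2,\quad\sigma(g)\sigma(g').$$
Only the last entry of $a(t)=\mathbb Ea_n(t)$ depends on $t$, and $\Theta$ is smooth near the segment $a([-1,1])$. The standard Gaussian integral gives
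$$f(t):=\Theta(a(t))=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t-\alpha}{\pi-\alpha}.$$

This map is increasing and strictly convex, with $f(1)=1$, $f'(1)=\chi>1$ and $f(0)\ge0$. It therefore has exactly one other fixed point $t_*$, which lies in $[0,1)$ and satisfies $f'(t_*)<1$. Its iterates converge to $t_*$ uniformly on compact subsets of $[-1,1)$. For $\alpha=1$ we have $t_*=0$.

Each of the following three statements fails with probability at most $e^{-cn}$, uniformly in the starting points.

*Expansion.* There is $\bar t\in(t_*,1)$ such that, for $t\in[\bar t,1)$,
$$1-f_n(t)^2\ge\chi^{1-\varepsilon/2}(1-t^2).$$
To see this, put $v=(\sigma(g')-t\sigma(g))/\sqrt{1-t^2}$. Then
$$\frac{1-f_n(t)^2}{1-t^2}=\frac{|Av|^2-\langle Av,A\sigma(g)\rangle^2/|A\sigma(g)|^2}{|A\sigma(g')|^2}.$$
We have $|v_i|\le|\xi_i|$, and $v_i\to\xi_i\mathbf 1_{g_i>0}$ as $t\to1$. By dominated convergence, the means of $v_i^2$, $v_i$ and $v_i\sigma(g_i)$ tend to $\frac12$, $0$ and $0$. By (3) and (B4), the ratio is as close as we wish to $\frac12\big/\frac1{2\chi}=\chi$.

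*Contraction.* Let $U\subset(-1,1)$ be any sufficiently small closed interval centered at $t_*$. There is $\beta<1$ such that, for $t,\tilde t\in U$ and the same $g,\xi$,
$$f_n(t),f_n(\tilde t)\in U,\qquad|f_n(t)-f_n(\tilde t)|\le\beta|t-\tilde t| .$$
Indeed, each summand of $a_n(t)-a_n(\tilde t)$ is bounded by $C|t-\tilde t|(1+g_i^2+\xi_i^2)$. For any fixed $\eta>0$, (B4) places this difference within $\eta|t-\tilde t|$ of its mean, and places $a_n(t)$ and $a_n(\tilde t)$ within $\eta$ of their means. Integrating $\nabla\Theta$ along the segment between them gives
$$f_n(t)-f_n(\tilde t)=f(t)-f(\tilde t)+O(\eta|t-\tilde t|).$$
Also $f_n=f+O(\eta)$ at both points. Since $\sup_Uf'<1$, a small $\eta$ proves the claim.

*Entry.* There is a constant $k$ such that a chain started in $[-1,\bar t]$ lies in $U$ after $k$ steps. Choose $k$ so that the $k$-th iterate of $f$ maps $[-1,\bar t]$ into the middle half of $U$. Then apply (B4) at each of the $k$ steps, using that $f$ is Lipschitz.

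We now combine the three statements. At the input,
$$1-t_0^2\ge|x-y|^2/4\ge\chi^{-(1-\varepsilon)L}/4 .$$
Expansion brings the chain into $[-1,\bar t]$ within $(1-\varepsilon/2)L+C$ steps. By entry and contraction, it lies in $U$ from time $\lceil(1-\varepsilon/3)L\rceil$ through time $L$. The total failure probability is at most $CLe^{-cn}$.

The same holds for the chain $\tilde t_l$ started at $0$. Drive both chains with the same Gaussian vectors. Contraction gives $|t_L-\tilde t_L|\le C\beta^{\varepsilon L/3}$, except with probability $CLe^{-cn}$. Since $\arcsin$ is Lipschitz on $U$, equation (6) proves the proposition with $\kappa=\frac2\pi\mathbb E\arcsin\tilde t_L$. $\square$

We can now prove Theorem 3.4. Apply Proposition G.1 with $\varepsilon/4$ in place of $\varepsilon$, and set
$$r=\chi^{-(1-\varepsilon/4)L/2},\qquad q=\big\lceil\chi^{(1-\varepsilon/2)L/2}\big\rceil,\qquad\bar Y=\int Y\,d\mu=2p-1 .$$

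*Averages over short arcs.* Divide $[0,1]$ into $q$ equal intervals. For a curve $\gamma$ from A4, let $\nu_{\gamma,j}$ be the law of $\gamma(s)$ with $s$ uniform in the $j$-th interval. Both $\nu_{\gamma,j}$ and $\mu$ give mass at most $\Lambda qr$ to any ball of radius $r$. Their difference has total mass zero, so the constant $\kappa$ cancels when we expand the following square:
$$\mathbb E\Big(\int Y\,d\nu_{\gamma,j}-\bar Y\Big)^2\le4e^{-c\min(n,L)}+8\Lambda qr\le e^{-c'\min(n,L)}.$$
The last step uses $qr\le2\chi^{-\varepsilon L/8}$ and $L\ge C\log\Lambda$. Define
$$\Xi=\mathbb E_\gamma\,\frac1q\sum_{j=1}^q\Big|\int Y\,d\nu_{\gamma,j}-\bar Y\Big| .$$
By Cauchy–Schwarz and Markov's inequality, $\Xi\le\zeta$ with probability at least $1-\zeta$, provided $C$ is large. This event does not involve $F'$.

*Oscillations of the competitor.* Fix $F'$ as in the theorem, and let $Y'=\operatorname{sign}F'$. On a parameter interval where its earlier layers have a constant pattern, each neuron of the next layer agrees with an affine function of $\gamma(s)$. By A4, each hidden layer multiplies the number of such intervals by at most $1+\Lambda w$, and the output multiplies it by at most $1+\Lambda$. Apart from finitely many points, $Y'\circ\gamma$ therefore has at most
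$$q'=2\Lambda(2\Lambda w)^\ell\le2\Lambda\chi^{-\varepsilon L/4}q$$
constant pieces. It is almost everywhere constant on all but at most $q'$ of the $q$ equal intervals. Hence
$$\Big|\int Y'(Y-\bar Y)\,d\mu\Big|\le\Xi+2q'/q\le2\zeta .$$
It follows that
$$\mu(Y'\ne Y)=\frac12\Big(1-\int YY'\,d\mu\Big)\ge\frac{1-|\bar Y|}2-\zeta=\min(p,1-p)-\zeta .$$

*The balance of the labels.* Consider the limit in the theorem, and draw a fixed number $k$ of independent points from $\mu$. With probability tending to one, they are pairwise at distance at least $r$. The interval $U$ in the proof of Proposition G.1 was arbitrarily small, so all their final correlations tend to $t_*$ in probability.

Their normalized outputs thus converge in law to $(\sqrt{t_*}\,\xi_0+\sqrt{1-t_*}\,\xi_i)_{i=1}^k$, where the $\xi_i$ are independent standard Gaussians. Now $\mathbb Ep^k$ is the probability that all $k$ outputs are nonnegative. With $\Phi$ the standard Gaussian distribution function, we obtain
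$$\mathbb Ep^k\longrightarrow\mathbb E\,\Phi\Big(\xi_0\sqrt{t_*/(1-t_*)}\Big)^k\qquad\text{for every }k .$$
Since $p\in[0,1]$, convergence of moments gives convergence in law. The limit lies in $(0,1)$, and equals $1/2$ when $\alpha=1$. $\square$
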